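# A Short Proof of Subspace Identifiability for Debiased Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model can be protected from spurious correlations by training it only on latent variables that are independent of the spurious attribute. Ng et al. (2025a) showed that these variables are identifiable up to an invertible map. In this work, we give a two-paragraph proof of their main theorem, in which a surrogate for the spurious attribute is observed. We apply the variability assumption to a single set and then write down the inverse map. The argument computes no integrals, uses none of the three lemmas imported by the original proof, and works under a weaker variability assumption. We also prove their second theorem, which needs no surrogate, by a dimension count. This shows that one constraint in their estimator is redundant.

## 1 Introduction

Reward models learned from human preferences can come to depend on features such as length or agreement with the user. Ng et al. (2025a) address this by modeling the data as a mixture of spurious latent variables $Z_S$ and bias-free ones $Z_C$, and training the reward model on an estimate of $Z_C$. Their main theorem, on which their algorithm rests, says that $Z_C$ can be recovered when a surrogate $S$ for the spurious attribute is observed. A second theorem replaces the surrogate with a diverse population of labelers.

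Both proofs rely on results from other papers. The first follows Kong et al. (2022): it imports three lemmas, splits a preimage into two parts, and evaluates an integral over each. The second follows Lachapelle et al. (2023): it imports a linear identifiability theorem and a permutation lemma, and then tracks the zero entries of a matrix. Appendix A discusses these and later works.

In this work, we prove both theorems directly. The theorems are due to Ng et al. (2025a), and our contributions are as follows:

- With a surrogate, we give a short and complete proof, including global invertibility, that also applies to nondifferentiable mixing functions (Theorem 1, proved in Appendix B).
- The proof needs the variability assumption only up to null sets. This version can be satisfied, whereas the literal one cannot (Appendix E).
- Without a surrogate, we replace both imported results by a comparison of dimensions and drop the constraint on the size of the shared support (Theorem 2, proved in Appendix C).

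## 2 Preliminaries

**Subspace Identifiability.** A block of latent variables is *subspace identifiable* if, in every fitted model, its estimate is an invertible function of that block alone. We write $x_A$ for the coordinates of $x$ indexed by $A\subseteq[n]$, $\operatorname{supp}x$ for the indices of its nonzero coordinates, and $\|x\|_0=|\operatorname{supp}x|$.

**Open Mappings.** The proofs of the two theorems use one textbook fact.

**Fact 1.** *Let $\Omega\subseteq\mathbb R^m$ be open. A map $\sigma:\Omega\to\mathbb R^m$ sends open sets to open sets in either of the following cases:*

- *(a) $\sigma$ is $C^1$ with everywhere invertible Jacobian (inverse function theorem; Rudin, 1976, Theorem 9.25).*
- *(b) $\sigma$ is continuous and injective (invariance of domain; Hatcher, 2002, Theorem 2B.3).*

Part (a) suffices when the mixing functions are diffeomorphisms. Part (b) extends the result to continuous ones.

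## 3 Identifiability Theory

We state the main theorem in Section 3.1 and its counterpart without a surrogate in Section 3.2.

### 3.1 With Access to a Surrogate

**Formulation.** The observation is $T=g(Z)$, where $g:\mathcal Z\to\mathcal T$ is invertible and

$$Z=(Z_C,Z_S)\in\mathcal Z=\mathcal Z_C\times\mathcal Z_S\subseteq\mathbb R^{n_C}\times\mathbb R^{n_S}.$$

Given the value $s\in\mathcal S$ of the surrogate, $Z$ has a law $P_s$ with positive density. The block $Z_C$ is independent of $S$. Ng et al. (2025a) generate $Z$ by a structural equation model, which our proof does not use.

A *fitted model* describes the same generative process. It consists of an invertible $\hat g:\mathcal Z\to\mathcal T$ and latent laws $\hat P_s$ whose $\mathcal Z_C$-marginal does not depend on $s$, and it reproduces the law of $T$ given each $s$. Put

$$\psi=(\psi_C,\psi_S)=\hat g^{-1}\circ g,\qquad \hat Z=\psi(Z).$$

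Given $S=s$, the estimate $\hat Z$ has law $\hat P_s$. Hence

$$P_s\big(\psi_C^{-1}(H)\big)\text{ does not depend on }s,\quad\text{for every Borel }H\subseteq\mathbb R^{n_C}.\tag{1}$$

The original statement leaves regularity implicit. Its proof uses continuity and the positive measure of balls, and ends with a lemma from a setting with diffeomorphisms (Ng et al., 2025b). We take $\psi$ to be a homeomorphism, $\mathcal Z_C$ and $\mathcal Z_S$ to be open, and $\mathcal Z_C$ to be connected, as when $\mathcal Z=\mathbb R^n$. Appendix E covers spaces with boundary and disconnected $\mathcal Z_C$, and shows that some connectedness condition is necessary.

**Theory.** Call a set of the form $B\times\mathcal Z_S$ a *cylinder*. The assumption of Ng et al. (2025a) is the following.

- **A1.** If a Borel set $A\subseteq\mathcal Z$ has positive measure and is not a cylinder, then $P_{s_1}(A)\ne P_{s_2}(A)$ for some $s_1,s_2\in\mathcal S$.

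Equivalently, a set whose probability does not depend on $s$ is null or a cylinder. Thus A1 implies the following weaker assumption.

- **A1′.** If $A\subseteq\mathcal Z$ is Borel and $P_s(A)$ does not depend on $s$, then $A$ differs from a Borel cylinder by a null set.

Since the densities are positive, Lebesgue measure and all the $P_s$ have the same null sets in $\mathcal Z$.

**Theorem 1 (Known surrogate; Ng et al., 2025a, Theorem 1).** *Assume A1, or only A1′. In every fitted model, $\hat Z_C=h(Z_C)$ for a homeomorphism $h$ of $\mathcal Z_C$. In particular, $Z_C$ is subspace identifiable.*

Appendix B contains the proof, which has two steps. First, if $\psi_C$ depended on $Z_S$, the preimage of a small ball would contain one box and miss another box over the same base. Such a set is not a cylinder, even up to a null set. Second, freezing the spurious argument of $\psi^{-1}$ gives a right inverse of $h$. Its image is both open and closed, so it is the inverse.

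The use of preimages of balls is due to Kong et al. (2022). What shortens the proof is applying the assumption to the preimage itself. Ng et al. (2025a) apply it to what remains after removing the largest cylinder inside the preimage. They must therefore factor the density, integrate over that cylinder, and show that the remainder has positive measure. All three tasks disappear, as does their Lemma 1, which translates independence of an argument into a statement about preimages. Their Lemma 2 is the observation (1), and our second step proves what is needed from their Lemma 3.

### 3.2 Extension to the Case without a Surrogate

**Formulation.** Now $Z=f(T)\in\mathbb R^n$, and $f$ need not be invertible. A labeler is a row vector $W\in\mathbb R^{1\times n}$, drawn from a law $\mathbb P_W$ with support $\mathcal W$. Given $W$ and $T$, the reward $R$ has density $p(R;Wf(T))$, as when $R=WZ+\varepsilon$. Let $\mathcal A$ be the family of sets that occur as $\operatorname{supp}W$ with positive probability. Write $\mathbb P_{W\mid A}$ for the law of $W$ given $\operatorname{supp}W=A$.

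We keep the conventions of Lachapelle et al. (2023), whose framework the original proof uses: encoders are continuous, and the law of $T$ given $W$ has the same support $\mathcal T$ for every $W$. A fitted model is an encoder $\hat f:\mathcal T\to\mathbb R^n$ and a measurable assignment $W\mapsto\hat W$ that solve

$$\min\ \mathbb E\big[-\log p(R;\hat W\hat f(T))\big]\quad\text{subject to}\quad\|\hat W\|_0\le\|W\|_0\ \text{ for all }W\in\mathcal W.\tag{2}$$

The loss of the true model is taken to be finite, and we put $\hat Z=\hat f(T)$.

We allow (2) to carry any further constraints that the true model satisfies. This includes the estimator of Ng et al. (2025a), which has two more. Each $\hat W$ must be optimal for its own labeler under the sparsity bound, and the fitted supports may share no more indices than the true ones.

**Theory.** The assumptions are those of the original theorem.

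**Theorem 2 (Unknown surrogate; Ng et al., 2025a, Theorem 2).** *Assume the following:*

- **A2.** *If $\mathrm{KL}(p(\cdot\,;\eta)\,\|\,p(\cdot\,;\tilde\eta))=0$, then $\eta=\tilde\eta$.*
- **A3.** *The set $f(\mathcal T)$ spans $\mathbb R^n$.*
- **A4.** *The set $\mathcal W$ spans $\mathbb R^{1\times n}$.*
- **A5.** *For $A\in\mathcal A$ and nonzero $v\in\mathbb R^{|A|}$, we have $\mathbb P_{W\mid A}(W_Av=0)=0$.*

*For every fitted model there is a set $\mathcal W_0$ of probability one with the following property. If $\mathcal F\subseteq\mathcal W_0$ is nonempty and*

$$B=\bigcap_{W\in\mathcal F}\operatorname{supp}W,\qquad\hat B=\bigcap_{W\in\mathcal F}\operatorname{supp}\hat W,$$

*then $\hat Z_{\hat B}=MZ_B$ for an invertible matrix $M$.*

Taking $\mathcal F$ to be $K$ labelers drawn from $\mathbb P_W$ shows that their shared latent variables are subspace identifiable almost surely. For the whole population, take $\mathcal F$ to be $\mathcal W_0$ without the null set of labelers whose true or fitted support has probability zero. Then $B=\bigcap_{A\in\mathcal A}A$ and $\hat B=\{j:\hat W_j\ne0\text{ almost surely}\}$.

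Appendix C contains the proof. By A5, a set of fitted features can express a typical labeler's reward only if it spans all the true features that the labeler uses. Sparsity forces the two spans to be equal, and we intersect these equalities. The argument needs neither a prior linear identifiability theorem, nor a permutation, nor the constraint $|\hat B|\le|B|$.

**Corollary 1 (Ng et al., 2025a, Corollary 1).** *In Theorem 2, let $C$ index the bias-free variables. Suppose that every labeler in $\mathcal F$ uses all indices in $C$, and that no other index is used by all of them. Then $\hat Z_{\hat B}$ is an invertible linear function of $Z_C$.*

The proof is in Appendix D.

## 4 Conclusion

Both identifiability guarantees of Ng et al. (2025a) have short, direct proofs. With a surrogate, one test set shows that $\hat Z_C$ is a function of $Z_C$, and a slice of $\psi^{-1}$ inverts that function. Without a surrogate, the true and fitted shared features are two bases of one vector space.

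## References

M. Aharon, M. Elad, and A. M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra and its Applications*, 2006.

C. J. Garfinkle and C. J. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Transactions on Signal Processing*, 2019. arXiv:1606.06997.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

C. J. Hillar and F. T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory*, 2015. arXiv:1106.3616.

L. Kong, S. Xie, W. Yao, Y. Zheng, G. Chen, P. Stojanov, V. Akinwande, and K. Zhang. Partial identifiability for domain adaptation. *ICML*, 2022. arXiv:2306.06510.

S. Lachapelle, T. Deleu, D. Mahajan, I. Mitliagkas, Y. Bengio, S. Lacoste-Julien, and Q. Bertrand. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. *ICML*, 2023. arXiv:2211.14666.

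A. A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 1940.

I. Ng, P. Blöbaum, S. Bhandari, K. Zhang, and S. Kasiviswanathan. Debiasing reward models by representation learning with guarantees. arXiv:2510.23751, 2025a.

I. Ng, S. Xie, X. Dong, P. Spirtes, and K. Zhang. Causal representation learning from general environments under nonparametric mixing. *AISTATS*, 2025b. arXiv:2604.23800.

K. Peng, J. Kleinberg, and N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.

W. Rudin. *Principles of Mathematical Analysis*. McGraw-Hill, third edition, 1976.

S. Shrestha and X. Fu. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. *ICLR*, 2025. arXiv:2411.03755.

S. Timilsina, H.-S. Nguyen, S. Shrestha, and X. Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.

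J. von Kügelgen, Y. Sharma, L. Gresele, W. Brendel, B. Schölkopf, M. Besserve, and F. Locatello. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021. arXiv:2106.04619.

S. Willard. *General Topology*. Addison-Wesley, 1970.

Y. Yang, L. Yang, W. Deng, L. Qu, F. Feng, B. Huang, S. Tu, and L. Xu. Factored causal representation learning for robust reward modeling in RLHF. *ICML*, 2026. arXiv:2601.21350.

# Appendices

## A Extended Discussion of Related Works

### A.1 Identifying an Invariant Block

Assumption A1 and the strategy of pulling back balls come from Kong et al. (2022, Theorem 4.2). They assume conditionally independent latent variables and obtain invertibility from smoothness and the identifiability of the changing variables. Shrestha and Fu (2025) adapt their argument to independent blocks, and Ng et al. (2025a) to dependent blocks. Timilsina et al. (2026) also state the conclusion for dependent blocks, with differentiable generators on simply connected open sets. In a related result for reward models, Yang et al. (2026) obtain injectivity from an additional assumption of minimal sufficiency.

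Our first step uses continuity to enlarge one discrepancy to a set of positive measure, a device that von Kügelgen et al. (2021) use for paired views. Our second step is the standard open-and-closed argument of topology, combined with the fact that a retract of a Hausdorff space is closed.

### A.2 Identification through Sparsity

The multi-task model, Assumptions A2–A5, and the passage from likelihood to exact fit are taken from Lachapelle et al. (2023). Matching spans by dimension and then intersecting them is an established technique for proving uniqueness in dictionary learning (Aharon et al., 2006; Hillar and Sommer, 2015; Garfinkle and Hillar, 2019; see also Peng et al., 2026). Appendix C applies it with the coordinate functions of the encoder as the dictionary.

## B Proof of Identifiability Theory: With a Surrogate

**Theorem 1 (restated).** *Assume A1, or only A1′. In every fitted model, $\hat Z_C=h(Z_C)$ for a homeomorphism $h$ of $\mathcal Z_C$.*

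*Proof.* **Step 1: $\psi_C$ ignores its second argument.** Suppose that $\psi_C(c,u)\ne\psi_C(c,u')$, and take disjoint open balls $H$ and $H'$ around these two values. By continuity, there are open neighborhoods $N,U,U'$ of $c,u,u'$ with $\psi_C(N\times U)\subseteq H$ and $\psi_C(N\times U')\subseteq H'$. So $A=\psi_C^{-1}(H)$ contains $N\times U$ and misses $N\times U'$. By (1) and A1′, $A$ equals some $B\times\mathcal Z_S$ up to a null set. Since $A$ contains $N\times U$, the set $N\setminus B$ is null. Since $A$ misses $N\times U'$, the set $N\cap B$ is null. This is impossible, because $N$ is open and nonempty. Hence $\psi_C(c,u)=h(c)$ for a continuous map $h$.

**Step 2: $h$ is invertible.** Fix $v\in\mathcal Z_S$. For $y\in\mathcal Z_C$, let $\sigma(y)$ be the first block of $\psi^{-1}(y,v)$. Then $\sigma$ is continuous and

$$h(\sigma(y))=\psi_C\big(\psi^{-1}(y,v)\big)=y.$$

Thus $\sigma$ is injective, and its image is open by Fact 1(b). The same identity shows that this image equals $\{c:\sigma(h(c))=c\}$, which is closed in $\mathcal Z_C$. As $\mathcal Z_C$ is connected, $\sigma$ is onto. Therefore $h$ and $\sigma$ are inverse to each other. ∎

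If $\psi$ is a diffeomorphism, then $h$ and $\sigma$ are $C^1$ and $Dh(\sigma(y))\,D\sigma(y)=I$. In that case Fact 1(a) replaces Fact 1(b), and $h$ is a diffeomorphism.

## C Proof of Identifiability Theory: Without a Surrogate

**Theorem 2 (restated).** *Assume A2–A5. For every fitted model there is a set $\mathcal W_0$ of probability one such that, for every nonempty $\mathcal F\subseteq\mathcal W_0$, we have $\hat Z_{\hat B}=MZ_B$ with $M$ invertible.*

*Proof.* **Step 1: the fit is exact.** The true model is feasible in (2). The fitted loss exceeds the true loss by

$$\mathbb E\,\mathrm{KL}\big(p(\cdot\,;Wf(T))\,\|\,p(\cdot\,;\hat W\hat f(T))\big),$$

so this quantity is zero. By A2, continuity, and the common support, almost every $W$ satisfies

$$Wf=\hat W\hat f\quad\text{as functions on }\mathcal T.\tag{3}$$

**Step 2: the spans agree for each labeler.** In the vector space of real functions on $\mathcal T$, put

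$$V_J=\operatorname{span}\{f_j:j\in J\},\qquad\hat V_J=\operatorname{span}\{\hat f_j:j\in J\}\qquad(J\subseteq[n]).$$

By A3, the functions $f_1,\dots,f_n$ are linearly independent. If $A\in\mathcal A$ and $V_A\not\subseteq\hat V_J$, the row vectors $w$ with $wf_A\in\hat V_J$ form a proper subspace. By A5, the event that $\operatorname{supp}W=A$ and $Wf\in\hat V_J$ is then null.

Let $\mathcal W_0$ consist of the $W\in\mathcal W$ that satisfy (3), have support in $\mathcal A$, and avoid these finitely many null events. Take $W\in\mathcal W_0$, and write $A=\operatorname{supp}W$ and $J=\operatorname{supp}\hat W$. By (3) we have $Wf\in\hat V_J$, so $V_A\subseteq\hat V_J$. Also $\dim\hat V_J\le|J|\le|A|=\dim V_A$. Hence

$$V_{\operatorname{supp}W}=\hat V_{\operatorname{supp}\hat W}\qquad\text{for all }W\in\mathcal W_0.\tag{4}$$

**Step 3: intersect.** Each index $i$ lies in the support of some $W\in\mathcal W_0$. Otherwise the closed hyperplane $\{W_i=0\}$ would have probability one and contain $\mathcal W$, contrary to A4. By (4), $\hat V_{[n]}$ therefore contains every $f_i$, so $\hat f_1,\dots,\hat f_n$ are also linearly independent. For subsets of a linearly independent family, taking spans commutes with intersection. Thus

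$$V_B=\bigcap_{W\in\mathcal F}V_{\operatorname{supp}W}=\bigcap_{W\in\mathcal F}\hat V_{\operatorname{supp}\hat W}=\hat V_{\hat B}.$$

So $f_B$ and $\hat f_{\hat B}$ are bases of the same space, and $M$ is the change of basis. ∎

## D Proof of Corollary 1

*Proof.* The first hypothesis gives $C\subseteq B$ and the second gives $B\subseteq C$. Theorem 2 now yields $\hat Z_{\hat B}=MZ_C$. ∎

## E Supplementary Details on the Assumptions

This appendix describes the scope of Theorem 1. The proofs above do not use it.

**The Literal Assumption.** If $n_S\ge1$, deleting one point from $\mathcal Z$ leaves a set that is not a cylinder and has probability one under every $P_s$. So A1, read word for word, can hold only when there is no spurious block, and then $\hat Z_C=\psi(Z_C)$ trivially. The literal theorem is thus true on any latent space, but only vacuously. Appendix B makes no use of this defect, since it assumes only A1′.

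**An Example Satisfying A1′.** Let $\mathcal Z=(0,\pi)^2$, let $s=(j,k)$ range over the integer pairs with $j\ge0$ and $k\ge1$, and set

$$p(c,u\mid s)=\pi^{-2}\big(1+\tfrac12\cos jc\,\cos ku\big).$$

Then $Z_C$ is uniform for every $s$. If $P_s(A)$ does not depend on $s$, the coefficients $\int_A\cos jc\,\cos ku\,dc\,du$ with $k\ge1$ are all equal. They are square-summable by Bessel's inequality, so they vanish. The products $\cos jc\,\cos ku$ with $j,k\ge0$ form a complete orthogonal system. Hence the indicator of $A$ agrees almost everywhere with a function of $c$, which is A1′.

**Limits of A1′.** Even A1′ is restrictive. For $n_S\ge1$ it fails whenever $\mathcal S$ is finite, so neither form of the theorem covers a binary surrogate.

To see this, split $\mathcal Z_S$ into Borel sets $U_1,U_2$ of positive measure and put $E_i=\mathcal Z_C\times U_i$. The range of a finite-dimensional vector of nonatomic finite measures is convex (Lyapunov, 1940). So there are Borel sets $A_i\subseteq E_i$ with $P_s(A_i)=P_s(E_i)/2$ for all $s$. Both $A_1\cup A_2$ and $A_1\cup(E_2\setminus A_2)$ have probability $1/2$ for every $s$. Under A1′ both would be cylinders up to null sets. As they agree on $E_1$, they would then agree almost everywhere. But they differ at every point of $E_2$.

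**Other Latent Spaces.** Step 1 of Appendix B needs only that nonempty relatively open subsets of $\mathcal Z_C$ and $\mathcal Z_S$ have positive measure. Given this, Theorem 1 also holds if $\mathcal Z_S$ is path-connected with nonempty interior, with no further condition on $\mathcal Z_C$. This covers closed boxes and disconnected $\mathcal Z_C$.

Indeed, let $y\in\mathcal Z_C$ and $F=h^{-1}(y)$. The map $\psi$ takes $F\times\mathcal Z_S$ homeomorphically onto $\{y\}\times\mathcal Z_S$, so $F$ is nonempty and path-connected. Distinct points of a path-connected Hausdorff space are joined by an injective path (Willard, 1970, Section 31). If $\gamma$ were such a path in $F$, then $(t,u)\mapsto\psi_S(\gamma(t),u)$ would continuously inject the open set $(0,1)\times\operatorname{int}\mathcal Z_S$ into $\mathbb R^{n_S}$. Viewing $\mathbb R^{n_S}$ as a hyperplane of $\mathbb R^{n_S+1}$, this contradicts Fact 1(b). So $F$ is one point, and $h$ is a bijection with inverse $\sigma$.

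Connectedness cannot be dropped from both factors. Let $\mathcal Z_C=\mathcal Z_S=\mathbb R\setminus\mathbb Z$. Laws satisfying A1′ exist on this space: transfer the example above to $\mathbb R^2$ by a coordinatewise diffeomorphism and delete a null set. For $i,j\in\mathbb Z$, $e\in\{0,1\}$, and $x,y\in(0,1)$, define

$$\psi(2i+e+x,\ j+y)=(i+x,\ 2j+e+y).$$

This is a diffeomorphism of $\mathcal Z$ whose first coordinate is a two-to-one function of the first argument alone. Thus $\hat g=g\circ\psi^{-1}$ gives a fitted model in which $\hat Z_C$ does not determine $Z_C$.
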